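# A Short Convergence Proof for Event-Triggered Interactive Gradient Descent With and Without Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*— This note gives a short proof of the guarantees stated by Ong and Cortés for event-triggered interactive gradient descent, in which a robot minimizes a human's implicit cost by asking for its gradient at discrete times. We assume twice continuously differentiable objectives, a locally Lipschitz cost gradient, and a radially unbounded composite cost. The proof rests on one estimate: while an answer is in use, the distance traveled is at most the final speed times an explicit function of the elapsed time. We obtain descent and a minimum interexecution time, both for immediate answers and for delays below a threshold that depends on the initial sublevel set. The robot converges to the minimizer if this is the only critical point, a condition that cannot be dropped, and the cost converges exponentially under strong convexity. The argument recovers the original bounds and improves the descent rate, the delay threshold, and the interexecution time under delay.**

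## I. Introduction

A robot with several competing objectives may need a person to tell it how to weigh them. Since the appropriate weights change as the robot moves, it has to ask repeatedly, and each question takes the person's attention. Ong and Cortés [1] proposed rules by which the robot decides for itself when to ask. Their main result is that the questions are separated by an explicit positive time and that the robot converges to the person's preferred point, even if the answers come with a small delay. Our goal is to prove this result with as little machinery as possible.

*Literature review.* The problem combines interactive optimization with event-triggered control. In the first area, eliciting local trade-offs from a decision maker goes back at least to [3]; see [4] for a survey. In the second, the standard way to bound interexecution times is due to Tabuada [5]. One differentiates the ratio of the sampling error to the state, compares it with the solution of a scalar differential equation, and handles delay by triggering at a lower threshold. This ratio also underlies the bounds in [6], [7].

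The paper [1] contains no proofs. The closest earlier work is its journal version [2], which gives proofs for an extended model. As we recall it, [2] applies the ratio method to the error divided by the speed, with a further estimate for the change in this ratio at a delayed update. We did not have the text of [2] available for a line-by-line comparison.

The triggers and the Lyapunov function below are those of [1], and the idea of asking early is from [1], [5]. The relative error condition behind the descent inequality is familiar from inexact gradient methods [8], [9]. Our distance estimate is Grönwall's inequality read backward in time, and it is the integrated counterpart of the ratio inequality. We claim no novelty for these ingredients.

*Statement of contributions.* We prove Propositions 3.1, 3.2, 4.1 and 4.2 of [1]. We also prove its convergence statements, with and without delay, under the necessary condition that the minimizer is the only critical point (see Remark 2.1). The simplification has three parts.

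1. We bound distance by the final speed. No quotient is differentiated and no comparison equation is solved.
2. A single stopping time, the expiry of an answer, gives invariance of the sublevel set, the delay-free trigger, and the deadline for a delayed answer.
3. We compare consecutive answers directly with each other, so that a delayed update costs one triangle inequality.

The third step replaces the factor $\big(\frac{1+\sigma}{1-\sigma}\big)^2$ in the delay bounds of [1] by $\frac1{1-\sigma}$. We also raise the descent coefficient from $\frac{1-\sigma}{(1+\sigma)^2}$ to $\frac1{1+\sigma}$. Beyond calculus, we use only existence, uniqueness and continuation of solutions of ordinary differential equations.

*Notation.* Vectors and gradients are columns, $\|\cdot\|$ is the Euclidean or spectral norm, and $J_f$ is the Jacobian of $f$. The minimum of an empty set of times is $\infty$.

## II. Problem Statement

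Let $f:\mathbb R^n\to\mathbb R^m$ be the robot's objectives and $c:\mathbb R^m\to\mathbb R$ the human's cost. Throughout, $f$ is twice continuously differentiable, $c$ is continuously differentiable, $w=\nabla c\circ f$ is locally Lipschitz, and $c\circ f$ is radially unbounded. Set
$$V=c\circ f-\min(c\circ f),\qquad\text{so that}\qquad \nabla V(x)=J_f(x)^Tw(x).$$

The robot asks at times $0=t_0<t_1<\cdots$, when its state is $x_k=x(t_k)$. The answer $w(x_k)$ arrives at time $a_k=t_k+D_k$, where $0\le D_k\le D$. The robot rests at $x_0$ until $a_0$ and then follows
$$\dot x=-g_k(x)\quad\text{on }[a_k,a_{k+1}),\qquad g_k(x)=J_f(x)^Tw(x_k).\tag{1}$$
We write $s_k(t)=\|g_k(x(t))\|$. This is the robot's speed while answer $k$ is in use. If $x_0$ is a critical point of $V$, the robot stays there and asks nothing further. We therefore assume $\nabla V(x_0)\ne0$ when analyzing the triggers.

On the compact set $\mathcal S_0=\{x\mid V(x)\le V(x_0)\}$, let $L_c>0$ be a Lipschitz constant of $w$. Let $J_{\max}$, $w_{\max}$ and $\alpha_{\max}$ be positive upper bounds on $\mathcal S_0$ for $\|J_f\|$, $\|w\|$ and all $\|\nabla^2f_i\|$, respectively. Fix $\sigma\in(0,1)$ and put $K=L_cJ_{\max}$, $\beta=m\alpha_{\max}w_{\max}$, and
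$$h(r)=\frac K\beta\,(e^{\beta r}-1),\qquad \tau_\sigma=\frac1\beta\ln\Big(1+\frac{\beta\sigma}K\Big).\tag{2}$$
The function $h$ is strictly increasing, $h(\tau_\sigma)=\sigma$, and $h(r)e^{\beta d}+h(d)=h(r+d)$.

**Remark 2.1** *(Uniqueness of the Critical Point):* In [1], uniqueness of the minimizer is inferred from strict convexity of $f$ and $c$. This inference needs a further hypothesis. For $f(x)=x^2$ and $c(y)=(y-1)^2$, the composition has two minimizers and a third critical point. Every critical point is an equilibrium, so global convergence is possible only if there is exactly one. We assume this for the convergence statements and nowhere else. It holds if $c\circ f$ is strictly convex, in particular if the $f_i$ are strictly convex and $c$ is convex and strictly increasing in each argument.

## III. Trigger Analysis for Immediate Answers

We first study the motion under a single answer. Call answer $k$ *valid* at $x$ if
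$$L_c\|J_f(x)\|\,\|x-x_k\|<\sigma\|g_k(x)\|.\tag{3}$$
Suppose that $x_k$ and $x(a_k)$ lie in $\mathcal S_0$ and that answer $k$ is valid at $x(a_k)$. Follow $\dot x=-g_k(x)$ from time $a_k$, ignoring later answers. Let $[a_k,b_k)$ be the largest interval on which this solution exists and satisfies (3). We call $b_k$ the *expiry time*. Write $I_k=[a_k,b_k]$ if $b_k<\infty$, and $I_k=[a_k,\infty)$ otherwise.

**Lemma 3.1** *(Motion Under One Answer):* In this situation, the solution exists on $I_k$, stays in $\mathcal S_0$, and meets no critical point of $V$. For all $u\le t$ in $I_k$,
$$\tfrac{d}{dt}V(x(t))\le-\frac{\|\nabla V(x(t))\|^2}{1+\sigma},\tag{4}$$
$$0<s_k(u)\le e^{\beta(t-u)}s_k(t),\tag{5}$$
$$K\|x(t)-x(u)\|\le h(t-u)\,s_k(t).\tag{6}$$
If $b_k<\infty$, the two sides of (3) are equal at $b_k$, and hence
$$K\|x(b_k)-x_k\|\ge\sigma s_k(b_k).\tag{7}$$

*Proof.* Consider a time in $[a_k,b_k)$ at which $x\in\mathcal S_0$. Put $g=g_k(x)$ and $e=\nabla V(x)-g=J_f(x)^T(w(x)-w(x_k))$. By (3), $\|e\|<\sigma\|g\|$. Since $\dot V=-(g+e)^Tg$, the Cauchy–Schwarz inequality gives
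$$-(1+\sigma)\dot V-\|\nabla V\|^2=(g+e)^T(\sigma g-e)\ge(\|g\|+\|e\|)(\sigma\|g\|-\|e\|)>0.$$
Thus (4) holds and $\dot V<0$ at every such time, so $V$ cannot cross the level $V(x_0)$ upward. The solution therefore stays in the compact set $\mathcal S_0$ on $[a_k,b_k)$. If $b_k<\infty$, the solution extends past $b_k$, and maximality forces equality in (3) at $b_k$. By continuity, (4) and $\|e\|\le\sigma\|g\|$ hold on all of $I_k$.

Along the solution, $\dot g=-Mg$, where $M=\sum_iw_i(x_k)\nabla^2f_i(x)$ has norm at most $\beta$. Hence $\frac d{dt}s_k^2\ge-2\beta s_k^2$, so $e^{2\beta t}s_k(t)^2$ is nondecreasing. Since $s_k(a_k)>0$ by (3), this proves (5). It also gives $\|\nabla V\|\ge(1-\sigma)s_k>0$. Finally,
$$K\|x(t)-x(u)\|\le K\int_u^ts_k(v)\,dv\le Ks_k(t)\int_u^te^{\beta(t-v)}\,dv=h(t-u)s_k(t).\qquad\blacksquare$$

The triggers compare the distance traveled with the current speed, and (6) bounds the first by the second. The interexecution time can now be read off.

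**Proposition 3.2** *(Descent and Interexecution Time Without Delay):* Consider (1) with all $D_k=0$ and
$$t_{k+1}=\min\big\{t\ge t_k\ \big|\ L_c\|J_f(x(t))\|\,\|x(t)-x_k\|=\sigma s_k(t)\big\}.\tag{8}$$
The execution exists for all $t\ge0$ and satisfies (4) between updates. Moreover, $t_{k+1}-t_k\ge\tau_\sigma$ whenever $t_k<\infty$.

*Proof.* Suppose that $x_k\in\mathcal S_0$ is not critical, as is the case for $k=0$. Then (3) holds at $x_k$, so Lemma 3.1 applies and $t_{k+1}=b_k$. If this time is finite, then $x_{k+1}\in\mathcal S_0$ is again not critical, and (7) and (6) give
$$\sigma s_k(t_{k+1})\le K\|x_{k+1}-x_k\|\le h(t_{k+1}-t_k)\,s_k(t_{k+1}).$$
Canceling $s_k(t_{k+1})>0$ yields $t_{k+1}-t_k\ge\tau_\sigma$. Induction completes the proof, since the update times cannot accumulate. $\blacksquare$

**Corollary 3.3** *(Global Asymptotic Stability):* If $V$ has only one critical point $x^*$, then $x^*$ is globally asymptotically stable for the system of Proposition 3.2. If $c\circ f$ is strongly convex with constant $\gamma>0$, then, with $a_0=0$,
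$$V(x(t))\le V(x_0)\,e^{-\frac{2\gamma}{1+\sigma}(t-a_0)},\qquad t\ge a_0.\tag{9}$$

*Proof.* By (4), $V(x(t))$ decreases to a limit $\ell\ge0$. If $\ell>0$, the trajectory stays in the compact set $\{\ell\le V\le V(x_0)\}$, where $\|\nabla V\|$ has a positive minimum. Then (4) drives $V$ to $-\infty$, which is impossible. So $\ell=0$. The sets $\{V\le\varepsilon\}$, $\varepsilon>0$, form a neighborhood basis of $x^*$, which gives both stability and convergence.

Under strong convexity,
$$0=V(x^*)\ge V(x)+\nabla V(x)^T(x^*-x)+\tfrac\gamma2\|x^*-x\|^2\ge V(x)-\tfrac1{2\gamma}\|\nabla V(x)\|^2.$$
Thus (4) gives $\dot V\le-\frac{2\gamma}{1+\sigma}V$, and (9) follows. $\blacksquare$

Rule (8) is the trigger of [1] with its denominator cleared. That denominator does not vanish, because $s_k>0$. Since $\frac1{1+\sigma}>\frac{1-\sigma}{(1+\sigma)^2}$, the results above contain Propositions 3.1 and 3.2 of [1] and, subject to Remark 2.1, its Corollary 3.3.

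## IV. Trigger Analysis for Delayed Answers

With delay, the robot has to ask at least $D$ time units before the current answer expires. Fix any $\kappa\ge\frac1{1-\sigma}$ and choose $\sigma'$ with
$$\kappa h(D)<\sigma'\le h(\tau_\sigma-D).\tag{10}$$
The function $D\mapsto\kappa h(D)-h(\tau_\sigma-D)$ is strictly increasing, negative at $0$, and positive at $\tau_\sigma$. It therefore has a unique zero $D^*$, and (10) can be met exactly when $D<D^*$. Any such $\sigma'$ lies in $(0,\sigma]$. The trigger is
$$t_{k+1}=\min\big\{t\ge t_k\ \big|\ K\|x(t)-x_k\|=\sigma's_k(t)\big\}.\tag{11}$$

**Proposition 4.1** *(Descent and Interexecution Time With Delay):* Consider (1) and (11), with arbitrary delays $D_k\in[0,D]$ and with $\sigma'$ satisfying (10). Whenever $t_k<\infty$, we have $b_k\ge t_{k+1}+D$ and
$$t_{k+1}-t_k\ge\tau_{\sigma'}:=D+\frac1\beta\ln\frac{1+\beta\sigma'/K}{1+\kappa(e^{\beta D}-1)}>D.\tag{12}$$
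The execution exists for all $t\ge0$ and satisfies (4) on every interval $(a_k,a_{k+1})$.

*Proof.* The inequality $\tau_{\sigma'}>D$ restates the left half of (10). We show by induction that, while answer $k$ is awaited,
$$x(t)\in\mathcal S_0,\quad s_k(t)>0,\quad K\|x(t)-x_k\|\le\kappa h(t-t_k)\,s_k(t)\qquad(t_k\le t\le a_k).\tag{13}$$
This holds for $k=0$, because the robot is at rest and $g_0(x_0)=\nabla V(x_0)\neq0$.

Assume (13) for $k$. Since $\kappa h(D)<\sigma'\le\sigma$, the trigger does not fire on $[t_k,a_k]$, and answer $k$ is valid at $x(a_k)$. Continue $x$ from $a_k$ as in Lemma 3.1. This continuation is the execution until the next answer arrives. If $b_k<\infty$, then (7) and continuity show that the trigger fires by time $b_k$. So either $t_{k+1}=b_k=\infty$ and we are done, or $t_{k+1}\in I_k$. Assume the latter.

*The question is not asked too soon.* Put $T=t_{k+1}-a_k$. Splitting the displacement at $a_k$ and using (13), (5) and (6), we get
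$$\sigma's_k(t_{k+1})=K\|x_{k+1}-x_k\|\le\big(\kappa h(D_k)e^{\beta T}+h(T)\big)s_k(t_{k+1}).$$
Cancel $s_k(t_{k+1})$, multiply by $\beta/K$, and add $1$:
$$1+\beta\sigma'/K\le e^{\beta(t_{k+1}-t_k)}\big(\kappa-(\kappa-1)e^{-\beta D_k}\big).$$
Replacing $D_k$ by $D$ can only increase the last factor. Taking logarithms then gives (12).

*The answer arrives in time.* Let $t=t_{k+1}+r\in I_k$ with $0\le r\le D$. By (11), (5) and (6),
$$K\|x_{k+1}-x_k\|+K\|x(t)-x_{k+1}\|\le\big(\sigma'e^{\beta r}+h(r)\big)s_k(t)\le\sigma s_k(t).\tag{14}$$
The last step uses $\sigma'e^{\beta D}+h(D)\le h(\tau_\sigma-D)e^{\beta D}+h(D)=\sigma$, and it is strict for $r<D$. So (7) cannot hold at any time in $[t_{k+1},t_{k+1}+D)$. Therefore $b_k\ge t_{k+1}+D\ge a_{k+1}$, and Lemma 3.1 covers all of $[a_k,a_{k+1}]$.

*The induction continues.* For $t=t_{k+1}+r\in[t_{k+1},a_{k+1}]$, inequality (14) also gives
$$\|g_{k+1}(x(t))-g_k(x(t))\|\le K\|x_{k+1}-x_k\|\le\sigma s_k(t).$$
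Hence $s_{k+1}(t)\ge(1-\sigma)s_k(t)\ge s_k(t)/\kappa>0$. By (6),
$$K\|x(t)-x_{k+1}\|\le h(r)s_k(t)\le\kappa h(r)s_{k+1}(t),$$
which proves (13) for $k+1$. By (12), the update times cannot accumulate, so the execution exists for all time. $\blacksquare$

Since $t_{k+1}>a_k$, the robot never needs to evaluate (11) before it knows $g_k$. The inequality $b_k\ge t_{k+1}+D$ says that the motion under the old answer satisfies (3) throughout the window $(t_{k+1},t_{k+1}+D)$ in which the new answer is awaited.

**Corollary 4.2** *(Convergence With Delay):* Under the hypotheses of Proposition 4.1, the conclusions of Corollary 3.3 hold with $a_0=D_0$. That is, if $x^*$ is the only critical point, then it is stable and the execution converges to it, and (9) holds if $c\circ f$ is strongly convex.

*Proof.* The proof of Corollary 3.3 uses only existence for all time and (4). $\blacksquare$

The admissible choice $\kappa=\big(\frac{1+\sigma}{1-\sigma}\big)^2$ gives exactly the threshold $D^*$, the range of $\sigma'$, and the bound $\tau_{\sigma'}$ in Propositions 4.1 and 4.2 of [1]. For $D>0$, the choice $\kappa=\frac1{1-\sigma}$ improves all three. As in [1], these quantities depend on $\mathcal S_0$. Convergence with delay is thus global in the sense that it holds from every initial state whose constants satisfy (10).

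## V. Numerical Example

We evaluate the bounds for the coverage example of [1], taking as given its values $L_c=1.1571$, $J_{\max}=2.0765$, $\sigma=0.3$, $D=0.0225$ and $\sigma'=0.2053$. We use $\beta=4\|w(x_0)\|\approx7.175$, which reproduces the reported $\tau_\sigma=0.0892$. The equation for $D^*$ is quadratic in $e^{\beta D^*}$, with solution
$$D^*=\frac1\beta\ln\frac{\kappa-1+\sqrt{(\kappa-1)^2+4\kappa e^{\beta\tau_\sigma}}}{2\kappa}.$$

| Guarantee | Formulas of [1] | This note, $\kappa=1/(1-\sigma)$ |
|---|---|---|
| Descent coefficient | 0.414 | 0.769 |
| Delay threshold $D^*$ | 0.0227 | 0.0378 |
| Admissible $\sigma'$ | (0.2023, 0.2054] | (0.0838, 0.2054] |
| Interexecution bound $\tau_{\sigma'}$ | 0.0233 | 0.0580 |

The entries are rounded evaluations of the formulas and involve no simulation. With the same trigger and parameters, the guaranteed time between questions more than doubles.

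## VI. Conclusions

The descent and interexecution guarantees of [1] follow from one lemma on the motion under a fixed answer, together with an induction over the answers. Convexity is not needed for them. Convergence requires in addition that the minimizer be the only critical point, and strong convexity makes it exponential. We have not determined whether the factor $1/(1-\sigma)$ in the delay bounds is the best possible.
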